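\documentclass{article}
\usepackage{a4,amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\fin}{\hfill$\triangleleft$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Optimal quantisers in high dimension lie near a sphere,\\
with or without spherical symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a spherically symmetric distribution in $\RR^d$, Pronzato and Zhigljavsky found the limit, as $n$ grows with $d$, of the best radius for $n$ random points placed on a sphere. We prove that the sphere need not be imposed and that the distribution need not be symmetric. Under concentration of measure, nearly all the points of every $L_s$-optimal quantiser lie close to one sphere, whose radius does not depend on $s$. In the symmetric case the radius is $(1-n^{-2/d})^{1/2}$; this holds when $\log n=o(d^3)$ and can fail when $\log n\geq 2d^3$. For isotropic log-concave distributions there is no restriction on $n$. The radius tends to $0$ exactly when $n$ is sub-exponential and to $1$ exactly when $n$ is super-exponential, in which case Zador's formula for the error is already accurate. At any given exponential rate, the symmetric formula holds if and only if the distribution is asymptotically spherical in Wasserstein distance. For the cube and small exponential rates, optimal quantisers gather at the vertices of a smaller cube.
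\end{abstract}

{\bf keywords:} optimal quantisation, Zador's theorem, concentration of measure, log-concave distribution, spherically symmetric distribution

\section{Introduction}

Let $\mu$ be a probability measure on $\RR^d$, let $U\sim\mu$ and let $s\geq1$. The $L_s$ quantisation error of $\Xb_n=\{x_1,\ldots,x_n\}$ is $(\Ex\min_i\|U-x_i\|^s)^{1/s}$. Its minimum is denoted by $e_{n,s}$, and a minimiser is called \emph{$s$-optimal}. For fixed $d$ and $n\to\infty$, Zador's theory gives both the size of $e_{n,s}$ and the limiting empirical distribution of the optimal points \cite{Zador,GL}. It requires
\[
\lambda=n^{1/d}
\]
to be large, which seldom happens in high dimension.

Pronzato and Zhigljavsky \cite{PZ1} let $n$ and $d$ grow together. They take $\mu$ spherically symmetric with $\|U\|$ concentrated around $1$, draw $n$ independent uniform points on a sphere, and optimise its radius. By their Proposition~4.2, the radius that minimises an extreme-value approximation of the distortion tends to $0$, $(1-\lambda_\infty^{-2})^{1/2}$ or $1$, according to whether $\lambda$ tends to $1$, to $\lambda_\infty\in(1,\infty)$ or to $\infty$, for every $s$. In \cite[Th.~4.2]{PZ2} they obtain these limits for the exact expected distortion. Both statements concern a one-parameter family of random quantisers.

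We prove the radius theorem for the optimal quantisers themselves, and we remove the symmetry assumption. Normalise by $\Ex\|U\|^2=1$ and put
\begin{equation}\label{Rn}
R_n=(1-e_{n,2}^2)^{1/2}.
\end{equation}
Theorem~\ref{T:shell} is a non-asymptotic bound on the proportion of points of an $s$-optimal quantiser that lie away from the sphere of radius $R_n$. It assumes only that Lipschitz functions concentrate under $\mu$. For the measures of \cite{PZ1} it yields the three limits above whenever $\log n=o(d^3)$, and the order $d^3$ is sharp (Theorem~\ref{T:sym}). For isotropic log-concave measures it applies to all $n$, and the three regimes persist (Theorem~\ref{T:lc}). That theorem also shows that $(1-\lambda_\infty^{-2})^{1/2}$ is the smallest possible limit, and it identifies the measures that attain it. Proposition~\ref{P:cube} treats the cube, for which designs on the vertices of a smaller cube were suggested in \cite{PZ1}; see also \cite{PZ3}.

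The limit of $e_{n,2}$ for normal and spherical distributions is classical \cite{Shannon,Sakrison}. For memoryless sources, so is the behaviour of a codeword drawn with the probability with which it is used \cite{WO}. Such results do not locate the majority of the points: one can move $99\%$ of the points of a good spherical quantiser anywhere, rearrange the others, and change the error by only $o(1)$. Here, as in Zador's theorem, each point has weight $1/n$. For log-concave vectors, the rate-distortion function was compared with Shannon's lower bound in \cite{MK}, and the tightness of that bound for a fixed source at high rate is proved in \cite{LZ}. We obtain tightness uniformly in the measure and in the dimension, using the estimates that settled the slicing problem \cite{Guan,KL1,KL2}.

Section~\ref{S:basic} relates the number of cells in a family to their total mass. Section~\ref{S:nonasympt} contains the non-asymptotic bound and its application to spherically symmetric measures. Section~\ref{S:lc} deals with log-concave measures, and Section~\ref{S:concl} lists what remains open.

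Throughout, $d\geq2$ and $s\geq 1$ is fixed. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the norm of $L^p(\mu)$, $W_2$ for the quadratic Wasserstein distance and $\sigma_d$ for the uniform law on the unit sphere. The letters $C,c$ denote positive constants that may change from line to line. Unless stated otherwise they depend only on $s$.

\section{Concentration, cells and their masses}\label{S:basic}

\subsection{Definitions and first estimates}

\begin{definition}
Let $\alpha\in\{1,2\}$ and $1/d\leq\omega\leq1$. A measure $\mu$ with $\Ex\|U\|^2=1$ is \emph{$(\alpha,\omega)$-concentrated} if every $1$-Lipschitz function $f$ satisfies
\begin{equation}\label{conc}
\mu\{|f-\Ex f|\geq t\}\leq 2\,\ee^{-\phi(t)}\quad(t>0),\qquad\text{where }\phi(t)=(t/\omega)^\alpha .
\end{equation}
\end{definition}

Integrating \eqref{conc} gives $\|f-\Ex f\|_p\leq C_p\,\omega$. In particular, each moment of $\|U\|$ is bounded independently of $d$. We use two families of examples, both for $d$ large enough that $\omega\leq1$.

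The first is the family of \cite{PZ1}: $\mu$ is spherically symmetric and, for a fixed $c_0>0$,
\begin{equation}\label{normconc}
\mu\{|\,\|U\|-1|\geq t\}\leq2\exp(-c_0\,d\,t^2)\quad(t>0).
\end{equation}
Rescaling so that $\Ex\|U\|^2=1$ only changes $c_0$. Write $U=\|U\|V$ with $V\sim\sigma_d$ independent of $\|U\|$. Since $|f(U)-f(V)|\leq|\,\|U\|-1|$, L\'evy's inequality on the sphere gives \eqref{conc} with $\alpha=2$ and $\omega=C(c_0)/\sqrt d$.

The second consists of the log-concave measures with mean $0$ and covariance $I_d/d$. Their Poincar\'e constant is at most $C(\log d)/d$ \cite{Klartag}. By \cite{GM}, they satisfy \eqref{conc} with $\alpha=1$ and $\omega=C\sqrt{(\log d)/d}$.

Given $\Xb_n$, fix a Borel partition $V_1,\ldots,V_n$ of $\RR^d$ such that $x_i$ is a nearest point of $\Xb_n$ throughout $V_i$. Put
\[
q(u)=x_i\ \ (u\in V_i),\qquad \rho(u)=\|u-q(u)\|,\qquad V_B=\bigcup_{i\in B}V_i .
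\]
The function $\rho$ is $1$-Lipschitz. It follows that $e_{n,2}$ is a $1$-Lipschitz function of $\mu$ for $W_2$. If $\Xb_n$ is $s$-optimal, then $x_i$ minimises $x\mapsto\int_{V_i}\|u-x\|^s\,\dd\mu$. For $s=2$ this makes $q(U)$ the conditional mean of $U$ given its cell, so that $\Ex\|q(U)\|^2=R_n^2$.

We need a version of Pierce's lemma (see \cite{GL}) with a constant independent of $d$.

\begin{lemma}\label{L:net}
If $\mu$ is $(\alpha,\omega)$-concentrated, then $e_{m,p}\leq C_p\,m^{-1/d}$ for all $m\geq1$ and $p\geq1$.
\end{lemma}

\begin{proof}
Let $\epsilon=3m^{-1/d}$. If $\epsilon\geq1$, the origin alone suffices. Otherwise take a maximal $\epsilon$-separated subset of the open unit ball that contains $0$. It has at most $(3/\epsilon)^d=m$ points. Use its image under $T(v)=v/(1-\|v\|)$, a map whose derivative has norm $(1-\|v\|)^{-2}$.

Let $u=T(v)$, so that $1-\|v\|=1/(1+\|u\|)$. If $\epsilon\leq(1-\|v\|)/2$, some image point is within $4\epsilon(1+\|u\|)^2$ of $u$. If not, the origin is within that distance. Take $L^p$ norms.
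\end{proof}

\subsection{The mass of a family of cells}

An optimal quantiser cannot spend many points on a set of small mass, because they could be used elsewhere. Deleting and inserting points is the idea behind the micro--macro inequalities of \cite{GLP}, where $d$ is fixed. We exchange many points at once and keep all losses polynomial in
\[
\Gamma=\max\{d,\ 1/(\lambda\,e_{n,s})\}.
\]

\begin{proposition}\label{P:count}
Let $\mu$ be $(\alpha,\omega)$-concentrated, let $\Xb_n$ be $s$-optimal with $e_{n,s}>0$, and let $B\subset\{1,\ldots,n\}$ have $m\geq1$ elements. If $Z$ is a set of at most $m/2$ points and $\rho'$ is the distance to $Z\cup\{x_i:i\notin B\}$, then
\begin{equation}\label{exchange}
\int_{V_B}(\rho')^s\,\dd\mu\geq\frac{c\,e_{n,s}^s}{d^2\log\Gamma}\;\frac mn .
\end{equation}
Consequently,
\begin{equation}\label{count}
m/n\leq\Gamma^C\,\mu(V_B)^c .
\end{equation}
\end{proposition}

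\begin{proof}
Write $e=e_{n,s}$. By Lemma~\ref{L:net} there are $n$ points whose distance function $\rho_0$ satisfies $\|\rho_0\|_{2s}\leq C/\lambda\leq C\Gamma e$. Let $\mathcal Y$ be the list made of these points and of
\[
x_i\pm2^je\,d^{-1/2}\,b_k,\qquad 1\leq i\leq n,\quad 1\leq k\leq d,\quad -2\leq j<J,
\]
where $b_1,\ldots,b_d$ is the canonical basis and $J\geq0$ is chosen below. Its length is $N=n+2nd(J+2)$. Define the gain
\[
\gamma(u)=\big(\rho(u)^s-\min_{y\in\mathcal Y}\|u-y\|^s\big)_+ .
\]

Suppose that $u\in V_i$ and $2^je\leq\rho(u)<2^{j+1}e$ with $-2\leq j<J$. Some coordinate of $u-x_i$ has modulus at least $2^je/\sqrt d$. A point of $\mathcal Y$ is therefore at squared distance at most $\rho^2-4^je^2/d\leq\rho^2(1-1/(4d))$ from $u$, and $\gamma\geq\rho^s/(8d)$. The same bound holds where $\rho\geq2\rho_0$.

At the remaining points, either $\rho<e/4$ or $2^Je\leq\rho<2\rho_0$. The first set contributes at most $e^s/4$ to $\int\rho^s\dd\mu=e^s$. The second contributes at most
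\[
(2^Je)^{-s}\int(2\rho_0)^{2s}\,\dd\mu\leq(C\,\Gamma^2\,2^{-J})^s\,e^s\leq e^s/4
\]
for a suitable $J\leq C\log\Gamma$. Hence $\int\gamma\,\dd\mu\geq e^s/(16d)$ and $N\leq Cnd\log\Gamma$.

Replace the points indexed by $B$ with $Z$ and with $k=\lceil m/2\rceil$ entries of $\mathcal Y$ drawn uniformly without replacement. The result has at most $n$ points. Its expected cost at $u$ is at most $\rho^s-(k/N)\gamma$ outside $V_B$ and at most $(\rho')^s$ on $V_B$. Optimality of $\Xb_n$, together with $\gamma\leq\rho^s$, gives
\[
\int_{V_B}(\rho')^s\dd\mu\geq\int_{V_B}\rho^s\dd\mu+\frac kN\int_{\RR^d\setminus V_B}\gamma\,\dd\mu\geq\frac kN\int\gamma\,\dd\mu ,
\]
which proves \eqref{exchange}.

For \eqref{count} we may assume $\mu(V_B)\leq1/2$. We can arrange that $\|\rho'\|_{2s}\leq Cm^{-1/d}$. For $m\geq2$ this is Lemma~\ref{L:net}. For $m=1$ take $Z$ empty: since $\Ex\|q(U)\|\leq1+e\leq C$, some $x_i$ with $i\notin B$ has norm at most $2C$. The Cauchy--Schwarz inequality in \eqref{exchange}, with $e\geq1/(\lambda\Gamma)$, now yields
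\[
(m/n)^{1+s}\leq(m/n)^{1+s/d}\leq C\,\Gamma^{3+s}\,\mu(V_B)^{1/2}.\qedhere
\]
\end{proof}

\section{Non-asymptotic results}\label{S:nonasympt}

\subsection{$\mu$ is concentrated}

In this subsection $\mu$ is $(\alpha,\omega)$-concentrated and $\Xb_n$ is $s$-optimal. The function $\|q\|$ is discontinuous, so \eqref{conc} does not apply to it. We compare its square with the $2b$-Lipschitz function
\[
g_b(u)=\max\{2\langle u,x_i\rangle-\|x_i\|^2:\ \|x_i\|\leq b\},
\]
defined for each $b>0$ with $b\geq\min_i\|x_i\|$. If $\|x_i\|\leq b$ and $u\in V_i$, the maximum is attained at $i$, and
\begin{equation}\label{gb}
g_b(u)=\|u\|^2-\rho(u)^2=\|x_i\|^2+2\langle u-x_i,x_i\rangle .
\end{equation}

\begin{lemma}\label{L:gb}
For all such $b$ and all $t>0$,
\[
\mu\big\{\|q\|\leq b,\ \big|\,\|q\|^2-\Ex g_b\big|\geq bt\big\}\leq Cd\,\ee^{-c\phi(t)} .
\]
\end{lemma}

\begin{proof}
We may assume $t\geq\omega$. The event in question is $V_B$ for some set $B$ of indices. Let $\bar\rho=\Ex\rho\leq C$ and
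\[
\Omega=\{|g_b-\Ex g_b|<bt/2,\ \ |\rho-\bar\rho|<t/16\},\qquad \mu(\Omega^c)\leq4\,\ee^{-\phi(t/16)}.
\]
Let $i\in B$. By \eqref{gb}, $\langle u-x_i,x_i\rangle$ has constant sign on $V_i\cap\Omega$ and modulus at least $bt/4$ there. In particular $\rho\geq t/4$ on $V_B\cap\Omega$. If this set is empty, we are done. Otherwise $\bar\rho\geq3t/16$. Then $\rho/\bar\rho\in[2/3,4/3]$ on $\Omega$, and $\|\rho\|_{2s}\leq\bar\rho+C\omega\leq C\bar\rho$.

The one-sided derivatives of $x\mapsto\int_{V_i}\|u-x\|^s\dd\mu$ at $x_i$ in the directions $\pm x_i$ are non-negative. The contribution of a point $u$ to either of them is at most $sb\rho(u)^{s-1}$, where $\rho^0=1$. Therefore
\[
\Big|\int_{V_i\cap\Omega}\rho^{s-2}\langle u-x_i,x_i\rangle\,\dd\mu\Big|\leq b\int_{V_i\setminus\Omega}\rho^{s-1}\,\dd\mu .
\]
Summing over $i\in B$ and using the Cauchy--Schwarz inequality, we get
\[
c\,\bar\rho^{\,s-2}\,t\,\mu(V_B\cap\Omega)\leq C\,\bar\rho^{\,s-1}\,\mu(\Omega^c)^{1/2}.
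\]
The claim follows because $\bar\rho/t\leq C/\omega\leq Cd$.
\end{proof}

\begin{lemma}\label{L:median}
If $r$ is a median of $\|q(U)\|$, then $\mu\{|\,\|q\|-r|\geq t\}\leq Cd\,\ee^{-c\phi(t)}$ for all $t>0$.
\end{lemma}

\begin{proof}
Again assume $t\geq\omega$. Let $a\geq0$ and $a_j=2^j(a+t)$ for $j\geq0$, so that $a_j^2-a^2\geq2^jta_j$. Take $b=2a_j$ and suppose that the sets $\{\|q\|\leq a\}$ and $\{a_j\leq\|q\|\leq2a_j\}$ are both non-empty. On at least one of them, $|\,\|q\|^2-\Ex g_b|\geq2^jtb/4$ everywhere. By Lemma~\ref{L:gb}, the product of their measures is at most $Cd\,\ee^{-c\phi(2^jt)}$. Summing over $j$ gives
\[
\mu\{\|q\|\leq a\}\;\mu\{\|q\|\geq a+t\}\leq Cd\,\ee^{-c\phi(t)} .
\]
Take $a=r$, and also $a=r-t$ if $r\geq t$.
\end{proof}

\begin{lemma}\label{L:radius}
Every median $r$ of $\|q(U)\|$ satisfies $|r-R_n|\leq C\omega(\log d)^{1/\alpha}$.
\end{lemma}

\begin{proof}
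For $s=2$, $R_n$ is the $L^2$ norm of $\|q\|$, and it suffices to integrate the tail bound of Lemma~\ref{L:median}. It remains to compare the medians for the exponents $s$ and $2$.

Let $\tau=K\omega(\log d)^{1/\alpha}$ with $K\geq2$, so that $\tau\geq1/d$, and let $b=r+\tau$. By the two lemmas above and \eqref{conc}, outside a set of measure $\eta=Cd^{1-cK}$ we have
\[
|\,\|q\|-r|\leq\tau,\qquad|\,\|q\|^2-\Ex g_b|\leq b\tau,\qquad|g_b-\Ex g_b|\leq b\tau .
\]
By \eqref{gb}, these inequalities imply
\begin{equation}\label{pyth}
\big|\,\|u\|^2-\rho(u)^2-r^2\big|\leq4\tau(r+\tau).
\end{equation}

Let $\Xb_n$ and $\Xb_n'$ be optimal for exponents $p,p'\in\{2,s\}$, with medians $r,r'$ and distance functions $\rho,\rho'$. Suppose that $r'\geq r+10\tau$. By \eqref{pyth}, outside a set of measure $2\eta$,
\[
\rho^2-\rho'^2\geq r'^2-r^2-4\tau(r+r'+2\tau)\geq\tau^2\geq d^{-2}.
\]
For large $K$, Markov's inequality gives a set of measure at least $1/2$ on which, in addition, $\rho\leq C$. There $\rho^p-\rho'^p\geq(\rho-\rho')^p\geq cd^{-2p}$. As $\|\rho'\|_{2p}\leq C$, we obtain
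\[
\Ex\rho^p-\Ex\rho'^p\geq cd^{-2p}-C\eta^{1/2}.
\]
This is positive once $K$ is large in terms of $s$, which contradicts the optimality of $\Xb_n$. Exchanging the roles of the two quantisers shows that $|r-r'|\leq10\tau$.
\end{proof}

\begin{theorem}\label{T:shell}
Let $\mu$ be $(\alpha,\omega)$-concentrated and $e_{n,s}>0$. Every $s$-optimal quantiser satisfies, for all $t>0$,
\[
\frac1n\,\#\big\{i:\ \big|\,\|x_i\|-R_n\big|\geq t\big\}\leq\Gamma^C\exp\{-c\,(t/\omega)^\alpha\}.
\]
The radius $R_n$, given by \eqref{Rn}, depends neither on $s$ nor on the quantiser.
\end{theorem}

\begin{proof}
If $t$ is less than twice the bound in Lemma~\ref{L:radius}, the right-hand side exceeds $1$ for a suitable $C$. Otherwise, by Lemma~\ref{L:median}, the cells of the points counted have total mass at most $Cd\,\ee^{-c\phi(t/2)}$. Apply \eqref{count}.
\end{proof}

\subsection{$\mu$ is spherically symmetric}

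Constants in this subsection may also depend on $c_0$. We use the standard bounds for caps,
\begin{equation}\label{cap}
c\,d^{-1/2}(1-t^2)^{(d-1)/2}\leq\sigma_d\{v:v_1\geq t\}\leq(1-t^2)^{(d-1)/2},\qquad0\leq t\leq1 .
\end{equation}
The next lemma is a quantitative form of known facts \cite{Sakrison,Lapidoth}. Its first part uses the random quantisers of \cite{PZ1}, as in \cite[Cor.~2.1]{PZ2}.

\begin{lemma}\label{L:Rsym}
Every $(\alpha,\omega)$-concentrated measure satisfies
\[
R_n\geq(1-\lambda^{-2})^{1/2}-C\sqrt{(\log d)/d}-C\omega^2 .
\]
If it is also spherically symmetric, then $R_n^2\leq1-\lambda^{-2}+C/d$ and $e_{n,s}\geq c\,n^{-1/(d-1)}$.
\end{lemma}

\begin{proof}
Put $r_1=(1-n^{-2/(d-1)})^{1/2}$. Then $0\leq r_1^2-(1-\lambda^{-2})\leq1/(d-1)$.

Let $Z_1,\ldots,Z_n$ be independent with law $\sigma_d$, and let $\bar m=\Ex\max_i\langle Z_i,b_1\rangle\geq0$. The points $aZ_i$ have expected squared error $1+a^2-2a\bar m\,\Ex\|U\|$. Optimising $a$ gives $R_n\geq\bar m\,\Ex\|U\|\geq\bar m-C\omega^2$. Let $y=K(\log d)/d$ with $K$ a large constant. If $r_1^2\leq y$, there is nothing to prove. Otherwise let $t=(r_1^2-y)^{1/2}$. By \eqref{cap},
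\[
n\,\sigma_d\{v_1\geq t\}\geq c\,d^{-1/2}(1+y)^{(d-1)/2}\geq d .
\]
Hence $\bar m\geq t-2\ee^{-d}\geq r_1-\sqrt y-2\ee^{-d}$, which proves the first claim.

Now let $\mu$ be spherically symmetric and $\Xb_n$ arbitrary. Let $M$ be the largest of $0$ and the numbers $\langle V,x_i/\|x_i\|\rangle$ with $x_i\neq0$. Then $\rho(U)^2\geq\|U\|^2(1-M^2)$, and $M$ is independent of $\|U\|$. By \eqref{cap},
\[
\Pr\{1-M^2\leq z^2\}\leq nz^{d-1},\qquad0\leq z<1 .
\]
This gives $\Pr\{M^2\geq r_1^2+y\}\leq(1-y)_+^{(d-1)/2}$ for $y>0$. Thus $\Ex M^2\leq r_1^2+2/d$, and so $R_n^2\leq r_1^2+2/d$. Taking $z=n^{-1/(d-1)}/2$ gives $\Ex\rho\geq z\,\Ex\|U\|/2$. Finally $\Ex\|U\|\geq c$, since $\Ex\|U\|^2=1$ and $\Ex\|U\|^4\leq C$.
\end{proof}

\begin{theorem}\label{T:sym}
Let $\mu$ be spherically symmetric, with $\Ex\|U\|^2=1$, and let it satisfy \eqref{normconc}. For $d$ large enough, all $n\geq1$ and all $t>0$, every $s$-optimal quantiser satisfies
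\begin{equation}\label{symbound}
\frac1n\,\#\Big\{i:\ \Big|\,\|x_i\|-\sqrt{1-n^{-2/d}}\,\Big|\geq t\Big\}\leq d^C\exp\Big\{\frac{C\log n}{d^2}-c\,d\,t^2\Big\}.
\end{equation}
In particular, if $d\to\infty$, $\log n=o(d^3)$ and $\lambda\to\lambda_\infty\in[1,\infty]$, the empirical distribution of the norms $\|x_i\|$ converges to the point mass at $(1-\lambda_\infty^{-2})^{1/2}$.

The order $d^3$ is sharp. For some such measures, the proportion of points with $\|x_i\|\leq5/4$ tends to $0$ whenever $\log n\geq2d^3$.
\end{theorem}

\begin{proof}
Lemma~\ref{L:Rsym} gives $\Gamma\leq Cd\,n^{1/(d(d-1))}$ and $|R_n-(1-\lambda^{-2})^{1/2}|\leq C\sqrt{(\log d)/d}$. If $t$ is less than twice the latter bound, \eqref{symbound} is trivial. Otherwise apply Theorem~\ref{T:shell} with $t/2$, $\alpha=2$ and $\omega=C/\sqrt d$.

For the last claim, give mass $1-\ee^{-d}$ to $\sigma_d$ and mass $\ee^{-d}$ to the uniform law on $A=\{2\leq\|u\|\leq3\}$. Then \eqref{normconc} holds with $c_0=1/4$. We ignore the scaling factor $1+O(\ee^{-d})$ that restores $\Ex\|U\|^2=1$, as it affects only constants. Any $n$ balls of radius $1/\lambda$ cover at most half of $A$. Hence $e_{n,s}^s\geq\ee^{-d}\lambda^{-s}/2$ and $\log\Gamma\leq Cd$.

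Let $B=\{i:\|x_i\|\leq5/4\}$ and $m=|B|$. If $V_B$ met $A$, then $\rho\geq1/4$ would hold on a ball of radius $1/8$ inside $A$, giving $e_{n,s}^s\geq4^{-s}(24\ee)^{-d}$. For large $d$ this contradicts $e_{n,s}\leq C/\lambda\leq C\ee^{-2d^2}$. So all the mass of $V_B$ lies on the unit sphere.

We may assume $m\geq\sqrt n$. By \eqref{cap} and a packing argument, there are at most $m/2$ points that cover the sphere within distance $Cm^{-1/(d-1)}$. Taking them for $Z$ in \eqref{exchange} gives
\[
(m/n)^{1+s/(d-1)}\leq Cd^3\,\ee^{d}\,n^{-s/(d(d-1))}\leq Cd^3\ee^{-d}.\qedhere
\]
\end{proof}

\begin{remark}\label{R:normal}
For the normal distribution and the uniform distribution in a ball, $\Gamma\leq Cd$ by \eqref{twosided} below. The term $C(\log n)/d^2$ can then be deleted from \eqref{symbound}. In the normal case the exponent $dt^2$ has the right order, and exceptional points do occur: as $n\to\infty$, the empirical distribution of $\Xb_n$ tends to $\mathcal N(0,(1+s/d)I_d/d)$ \cite{GL}. \fin
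\end{remark}

\section{Log-concave distributions}\label{S:lc}

From now on $\mu$ is log-concave with mean $0$ and covariance $I_d/d$, and $d$ is large. Thus $X=\sqrt d\,U$ is isotropic. We write $G$ for an independent standard normal vector, $h$ for differential entropy, and
\[
\mathsf N(\mu)=\frac{\ee^{2h(X)/d}}{2\pi\ee}\leq1
\]
for the entropy power of $X$.

\subsection{Three results from convex geometry}

We quote the following facts, in which the constants are universal.
\begin{enumerate}
\item[(F1)] The density of $X$ is at most $C^d$. This is the slicing theorem \cite{KL1}, in its equivalent form for measures \cite{Ball}.
\item[(F2)] If $Y$ has a log-concave density $p$ on $\RR^d$, the variance of $\log p(Y)$ is at most $Cd$ \cite{BM}.
\item[(F3)] If $X$ has compact support, stochastic localisation \cite{Eldan} represents it as $X=\int_0^\infty A_t\,\dd B_t$. Here $B$ is a Brownian motion and the $A_t$ are adapted symmetric matrices with $0\prec A_t\preceq I_d/t$. For some $\theta>0$, the expected number of eigenvalues of $A_t$ in $[3,\infty)$ is at most $Cd\exp(-ct^{-\theta})$. This is Guan's estimate \cite{Guan}, in the form stated in \cite{KL2}.
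\end{enumerate}
Every isotropic log-concave law is a $W_2$-limit of compactly supported ones. The two inequalities that we derive from (F3), namely Lemma~\ref{L:sub} and \eqref{clt}, pass to such limits.

By (F1), $\mathsf N(\mu)\geq c$, and every ball of radius $z$ has $\mu$-measure at most $(Cz)^d$. With Lemma~\ref{L:net} this gives
\begin{equation}\label{twosided}
c/\lambda\leq e_{n,s}\leq C/\lambda,\qquad\Gamma\leq Cd .
\end{equation}
The next proof splits the martingale of (F3), in the spirit of \cite{EL}.

\begin{lemma}\label{L:sub}
If $\ell=(\log n)/d\in(0,1/\ee]$, then $R_n^2\leq C\ell\,\log^C(1/\ell)$.
\end{lemma}

\begin{proof}
Fix $\tau\leq1$. Let $A_t''$ be the spectral part of $A_t$ with eigenvalues at least $3$, and put $X''=\int_0^\tau A_t''\,\dd B_t$ and $X'=X-X''$. By (F3),
\[
\Ex\|X''\|^2\leq Cd\int_0^\tau t^{-2}\ee^{-ct^{-\theta}}\dd t\leq Cd\,\ee^{-c_1\tau^{-\theta}}
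\]
for some $c_1>0$. The quadratic variation of $X'$ is at most $(9\tau+1/\tau)I_d\preceq vI_d$ with $v=10/\tau$. Hence $\Ex\,\ee^{\langle\xi,X'\rangle}\leq\ee^{v\|\xi\|^2/2}$ for all $\xi$. By Jensen's inequality, every event $F$ of positive probability satisfies $\|\Ex(X'\mid F)\|^2\leq2v\log(1/\Pr F)$.

Let $\mathcal F$ be generated by the cell of $U$ in a $2$-optimal quantiser. The entropy of this cell is at most $\log n$, so
\[
dR_n^2=\Ex\|\Ex(X\mid\mathcal F)\|^2\leq4v\log n+2\,\Ex\|X''\|^2 .
\]
Take $\tau=(1+c_1^{-1}\log(1/\ell))^{-1/\theta}$.
\end{proof}

\subsection{Entropy after Gaussian smoothing}

Shannon's random-coding argument \cite{Shannon} turns entropy bounds into quantisers.

\begin{lemma}\label{L:cover}
Let $d\to\infty$, let $\kappa=\kappa_d\in(0,1)$, and put $z=(1-\kappa^2)^{1/2}$ and $Y=\kappa X+zG$. If
\[
h(Y)-\tfrac d2\log(2\pi\ee z^2)\leq\log n-\eta d
\]
for a fixed $\eta>0$, then $e_{n,s}\leq(1+o(1))\,z+o(1/\lambda)$.
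\end{lemma}

\begin{proof}
Let $\iota(x,y)=\log[p(y\mid x)/p(y)]$, where $p(\cdot\mid x)$ and $p$ are the conditional and marginal densities of $Y$. The left-hand side of the hypothesis equals $\Ex\,\iota(X,Y)\geq0$, so $n\geq\ee^{\eta d}$. By (F2), the variance of $\iota(X,Y)$ is at most $Cd$. Also, $(X-\kappa Y)/z=zX-\kappa G$ is isotropic and log-concave, so its norm concentrates. Therefore
\[
F=\big\{(x,y):\ \iota(x,y)\leq\log n-\eta d/2,\ \ \|x-\kappa y\|\leq(1+d^{-1/4})z\sqrt d\,\big\}
\]
contains $(X,Y)$ with probability tending to $1$.

Let $\pi(x)=\Pr\{(x,Y)\in F\mid X=x\}$. Draw $\lfloor n/2\rfloor$ independent points $Y_i$ from $p$. Each satisfies $(x,Y_i)\in F$ with probability at least $\ee^{\eta d/2}\pi(x)/n$, and $\pi(X)\to1$ in probability. For some realisation, the points $\kappa Y_i/\sqrt d$ therefore come within $(1+d^{-1/4})z$ of $U$ outside a set of measure $o(1)$. Choose the other $\lceil n/2\rceil$ points by Lemma~\ref{L:net} with $p=2s$. By the Cauchy--Schwarz inequality, the exceptional set adds $o(1/\lambda)$ to the error.
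\end{proof}

We need two estimates of $h(Y)$. The first says that weak smoothing adds little entropy, uniformly in $d$.

\begin{lemma}\label{L:weak}
For $0<\sigma\leq1$, $h(X+\sigma G)\leq h(X)+Cd\sqrt\sigma$.
\end{lemma}

\begin{proof}
Let $X_1,\ldots,X_k$ be independent copies of $X$ and $S=k^{-1/2}\sum_jX_j$. We first show, by the martingale embedding of \cite{EMZ}, that $S$ can be coupled with $G$ so that
\begin{equation}\label{clt}
\Ex\|S-G\|^2\leq Cd/\sqrt k .
\end{equation}
Apply (F3) to each $X_j$ and put $P_t=k^{-1}\sum_j(A_t^{(j)})^2$. Then $S=\int P_t^{1/2}\dd\widetilde B_t$ for a Brownian motion $\widetilde B$, and $G=\int(\Ex P_t)^{1/2}\dd\widetilde B_t$ is standard normal. For positive matrices, $\|P^{1/2}-Q^{1/2}\|_\HS^2\leq\tr|P-Q|\leq\sqrt d\,\|P-Q\|_\HS$ \cite{PS}. Thus
\[
\Ex\|S-G\|^2\leq\sqrt{d/k}\int_0^\infty(\Ex\tr A_t^4)^{1/2}\,\dd t .
\]
By (F3), $\Ex\tr A_t^4\leq Cd\min(1,t^{-4})$, which proves \eqref{clt}.

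Take this coupling independent of $X$. Let $Y=X+\sigma G$ have density $\ee^{-\psi}$, with $\psi$ convex, and put $w=\Ex(G\mid Y)=\sigma\nabla\psi(Y)$. If $G'$ is a further independent standard normal vector, then $Y_j=X_j+\sigma G'$ has the law of $Y$. By convexity,
\[
\Ex\langle\nabla\psi(Y),Y_j-Y\rangle\leq\Ex\psi(Y_j)-\Ex\psi(Y)=0 .
\]
Since $\Ex\langle\nabla\psi(Y),Y\rangle=d$, we get $\Ex\langle w,X_j\rangle\leq\sigma d$. Consequently
\[
\Ex\|w\|^2=\Ex\langle w,G\rangle\leq\sigma d\sqrt k+\tfrac12\Ex\|w\|^2+Cd/\sqrt k .
\]
With $k=\lceil1/\sigma\rceil$ this gives $\Ex\|w\|^2\leq Cd\sqrt\sigma$. By de Bruijn's identity, the derivative of $h(X+\sigma G)$ in $\sigma$ is $\Ex\|w\|^2/\sigma$. Integrate from $0$.
\end{proof}

The second estimate says that a fixed amount of smoothing, however large, cannot hide a departure from normality. The proof adapts the frequency-function method for backward uniqueness in parabolic equations \cite{Poon}. A related one-dimensional computation gives the log-convexity of Fisher information in \cite{LNW}. For the standard identities and inequalities used, see \cite{BGL}.

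\begin{proposition}\label{P:rigid}
If $W_2(X,G)\geq\epsilon\sqrt d$ with $\epsilon>0$, then for all $\kappa\in(0,1)$
\[
h(G)-h\big(\kappa X+\sqrt{1-\kappa^2}\,G\big)\geq d\,\exp(-C\epsilon^{-6}\kappa^{-2}).
\]
\end{proposition}

\begin{proof}
Necessarily $\epsilon\leq\sqrt2$. For $t>0$ let $X_t=\ee^{-t}X+(1-\ee^{-2t})^{1/2}G$. Write $\ee^{-\psi}$ for its Lebesgue density and $\ee^{f}$ for its density relative to the law of $G$. Put $v=\nabla f$ and $H=\nabla^2f=I_d-\nabla^2\psi$. As $X_t$ is log-concave and is a Gaussian convolution,
\begin{equation}\label{hess}
0\preceq\nabla^2\psi\preceq(1-\ee^{-2t})^{-1}I_d .
\end{equation}
The higher derivatives of $\psi$ are multiples of the cumulants of $X$ given $X_t$. This conditional law is uniformly log-concave, so these derivatives are bounded in space, locally uniformly in $t$. Moreover $v$ grows at most linearly and $X_t$ has exponential tails. This justifies the differentiations and integrations by parts below.

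With expectations taken at $X_t$, define
\[
I=\Ex\|v\|^2,\qquad Q=\Ex\tr H^2,\qquad T=\Ex\tr H^3,\qquad S=\Ex\|\nabla^3f\|_\HS^2 .
\]
We have $I>0$ because $X$, and hence $X_t$, is not normal. Let $L=\Delta-x\cdot\nabla$, so that $\partial_tf=Lf+\|v\|^2$. The operator $\mathcal L=L+v\cdot\nabla=\Delta-\nabla\psi\cdot\nabla$ is symmetric for the law of $X_t$. Put $\mathcal D=\partial_t-L-2v\cdot\nabla$. For a function $F(t,x)$ we have $\Ex\,\mathcal LF=0$, whence
\[
\frac{\dd}{\dd t}\Ex F=\Ex(\partial_tF+LF)=\Ex\,\mathcal DF,\qquad\mathcal D(F^2)=2F\,\mathcal DF-2\|\nabla F\|^2 .
\]
Differentiating the equation for $f$ gives $\mathcal Dv=-v$ and $\mathcal DH=-2H+2H^2$. Therefore
\begin{equation}\label{IQ}
I'=-2I-2Q,\qquad Q'=-4Q+4T-2S .
\end{equation}
Next, $Q=-\sum_k\Ex(v_k\,\mathcal Lv_k)$, and Bochner's formula gives
\[
\sum_k\Ex(\mathcal Lv_k)^2=S+\Ex\tr(H\,\nabla^2\psi\,H)=S+Q-T .
\]
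By the Cauchy--Schwarz inequality, $S\geq Q^2/I-Q+T$. Substituting in \eqref{IQ}, we find that the ratio $\nu=Q/I$ satisfies
\[
\nu'=Q'/I+2\nu+2\nu^2\leq2T/I\leq2\nu .
\]
The last step uses $H\preceq I_d$, that is, log-concavity. Since $(\log I)'=-2-2\nu$, it follows that
\begin{equation}\label{backward}
I(t)\geq I(t_0)\exp\{-2t-\nu(t_0)\,\ee^{2t}\},\qquad t\geq t_0>0 .
\end{equation}

Take $t_0=\epsilon^2/8\leq1/4$. Then $\Ex\|X_{t_0}-X\|^2\leq2dt_0$, so $W_2(X_{t_0},G)\geq\epsilon\sqrt d/2$. Talagrand's inequality and the logarithmic Sobolev inequality give $I(t_0)\geq\epsilon^2d/4$. By \eqref{hess}, $Q(t_0)\leq d/t_0^2$, and thus $\nu(t_0)\leq256\,\epsilon^{-6}$. Finally, $X_t$ is isotropic and $I$ is decreasing, so
\[
h(G)-h(X_t)=\int_t^\infty I(r)\,\dd r\geq I(t+1).
\]
Apply \eqref{backward} at time $t+1$, with $\ee^{-t}=\kappa$.
\end{proof}

\subsection{The three regimes without symmetry}

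\begin{theorem}\label{T:lc}
Let $\mu=\mu_d$ be log-concave with mean $0$ and covariance $I_d/d$. For $d$ large enough, all $n\geq1$ and all $t>0$, every $s$-optimal quantiser satisfies
\begin{equation}\label{lcbound}
\frac1n\,\#\big\{i:\ \big|\,\|x_i\|-R_n\big|\geq t\big\}\leq d^C\exp\big\{-c\,t\sqrt{d/\log d}\,\big\}.
\end{equation}
When $d\to\infty$ and $n=n(d)$, the radius behaves as follows.
\begin{enumerate}
\item[(i)] $R_n\to0$ if and only if $\lambda\to1$.
\item[(ii)] If $\lambda\to\lambda_\infty\in(1,\infty)$, then
\[
1-\lambda_\infty^{-2}\leq\liminf R_n^2\leq\limsup R_n^2\leq1-c\,\lambda_\infty^{-2},
\]
and $R_n\to(1-\lambda_\infty^{-2})^{1/2}$ if and only if $W_2(\mu_d,\sigma_d)\to0$.
\item[(iii)] $R_n\to1$ if and only if $\lambda\to\infty$. In that case
\begin{equation}\label{zador}
e_{n,s}=(1+o(1))\,\mathsf N(\mu_d)^{1/2}\,n^{-1/d},
\end{equation}
and in particular $1-R_n^2\sim\mathsf N(\mu_d)\lambda^{-2}$.
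\end{enumerate}
\end{theorem}

\begin{proof}
The bound \eqref{lcbound} follows from Theorem~\ref{T:shell} and \eqref{twosided}. Lemma~\ref{L:Rsym} and \eqref{twosided} give
\[
1-\lambda^{-2}-o(1)\leq R_n^2\leq1-c\lambda^{-2}.
\]
Together with Lemma~\ref{L:sub}, this proves (i), the inequalities in (ii) and the equivalence in (iii).

Consider the equivalence in (ii), and put $a=(1-\lambda_\infty^{-2})^{1/2}$. If $W_2(\mu_d,\sigma_d)\to0$, the values of $e_{n,2}$ for $\mu_d$ and $\sigma_d$ differ by $o(1)$. Then $R_n\to a$ by Lemma~\ref{L:Rsym}.

Suppose instead that $W_2(\mu_d,\sigma_d)\not\to0$. The distance between $\sigma_d$ and $\mathcal N(0,I_d/d)$ tends to $0$, so along a subsequence $W_2(X,G)\geq\epsilon\sqrt d$ with $\epsilon>0$ fixed. Let $\eta=\exp(-C\epsilon^{-6}a^{-2})$ with the constant of Proposition~\ref{P:rigid}. Put $z=\ee^{-\eta/2}/\lambda_\infty$ and $\kappa=(1-z^2)^{1/2}>a$. For $Y=\kappa X+zG$ and large $d$, that proposition gives
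\[
h(Y)-\tfrac d2\log(2\pi\ee z^2)\leq d\log(1/z)-\eta d\leq\log n-\eta d/4 .
\]
By Lemma~\ref{L:cover}, $e_{n,2}\leq z+o(1)$. Hence $\liminf R_n\geq\kappa>a$ along the subsequence.

It remains to prove \eqref{zador}. Fix $\delta\in(0,1)$ and write $\mathsf N=\mathsf N(\mu_d)\in[c,1]$. Let $z=(1+\delta)\mathsf N^{1/2}/\lambda$, which tends to $0$, and define $\kappa$ and $Y$ as above. By Lemma~\ref{L:weak},
\[
h(Y)\leq h(X+(z/\kappa)G)\leq h(X)+o(d).
\]
Thus $h(Y)-\frac d2\log(2\pi\ee z^2)\leq\log n-d\log(1+\delta)+o(d)$, and Lemma~\ref{L:cover} gives $e_{n,s}\leq(1+o(1))z$.

For the lower bound let $z=(1-\delta)\mathsf N^{1/2}/\lambda$. By (F2), the density of $\mu$ is at most $\exp(-h(U)+d^{2/3})$ outside a set of measure $o(1)$. The unit ball has volume at most $(2\pi\ee/d)^{d/2}$. So every $n$-point set satisfies
\[
\mu\{\rho\leq z\}\leq o(1)+\ee^{d^{2/3}}(1-\delta)^d=o(1),
\]
and $e_{n,s}\geq(1-o(1))z$. Let $\delta\to0$.
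\end{proof}

\begin{remark}
The criterion in (ii) does not involve $\lambda_\infty$. For log-concave measures, the formula of \cite{PZ1} therefore holds at every exponential rate or at none. Formula \eqref{zador} holds however slowly $\lambda$ diverges, and also when $n(d)$ is so large that Zador's limit has been reached. Zador's approximation of $e_{n,s}$ thus has relative error $o(1)$ throughout the super-exponential regime. \fin
\end{remark}

\subsection{$\mu$ is uniform in a cube}

Let the coordinates of $X$ be independent copies of $W$, uniform on $[-\sqrt3,\sqrt3]$. The optimal reproduction law of such a source in rate-distortion theory is discrete \cite{Rose}. Proposition~\ref{P:count} transfers this feature to the empirical distribution of optimal quantisers. For $b>0$ put
\[
a(b)=\Ex\,W\tanh(bW),\qquad\ell(b)=b\,a(b)-\Ex\log\cosh(bW).
\]
The function $\ell$ is continuous and positive, and it tends to $0$ with $b$. Small values of $b$ therefore give all small exponential rates.

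\begin{proposition}\label{P:cube}
There is a $b_0>0$ with the following property. Let $0<b<b_0$, $a=a(b)$ and $\lambda\to\lambda_\infty=\ee^{\ell(b)}$ as $d\to\infty$. For every $\delta>0$, the proportion of points of an $s$-optimal quantiser at distance at least $\delta$ from $\{\pm a/\sqrt d\}^d$ tends to $0$. Moreover $R_n\to a>(1-\lambda_\infty^{-2})^{1/2}$.
\end{proposition}

\begin{proof}
Put $\beta=b/a$ and, for $y\geq0$,
\[
k(y)=\log\Ex\,\frac{\cosh(\beta\sqrt y\,W)}{\cosh(bW)}-\frac\beta2(y-a^2).
\]
Then $k(a^2)=k'(a^2)=0$. As $b\to0$ we have $\beta\to1$, and $k$ converges in $C^2[0,100]$ to
\[
\log\frac{\sinh\sqrt{3y}}{\sqrt{3y}}-\frac y2=\sum_{j\geq1}\log\Big(1+\frac{3y}{\pi^2j^2}\Big)-\frac y2 ,
\]
whose second derivative is negative. For $y\geq100$, $k(y)\leq\beta(\sqrt{3y}-y/2+a^2/2)\leq-\beta y/4$. Hence, for small $b$, there is a $c_b>0$ such that $k(x^2)\leq-c_b(|x|-a)^2$ for all real $x$.

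The channel that outputs $\pm a$ with probabilities proportional to $\ee^{\pm bW}$ has mutual information $\ell(b)$ and mean squared error $1-a^2$. By Shannon's theorem \cite{Shannon}, $\limsup e_{n,2}^2\leq1-a^2$. For an $s$-optimal quantiser, $\Ex\rho\leq e_{n,s}\leq e_{n,2}+C\omega$. Fix $\epsilon>0$ and let $\Omega$ be the event
\[
\rho(U)^2\leq1-a^2+\epsilon,\qquad\|U\|^2\geq1-\epsilon,\qquad\frac1d\sum_j\log\cosh(bX_j)\leq\Ex\log\cosh(bW)+\epsilon ,
\]
where the $X_j$ now denote the coordinates of $X$. By \eqref{conc} and Hoeffding's inequality, $\mu(\Omega^c)$ decays faster than any power of $d$.

Let $\xi=\sqrt d\,x_i$ and
\[
S_i=\sum_j\big[\beta\xi_jX_j-\tfrac\beta2(\xi_j^2-a^2)-\log\cosh(bX_j)\big].
\]
If $x_i$ is at distance at least $\delta$ from the vertices, then $\Ex\,\ee^{S_i}=\exp\sum_jk(\xi_j^2)\leq\ee^{-c_b\delta^2d}$. On $V_i\cap\Omega$,
\[
S_i=\tfrac{\beta d}2(\|U\|^2-\rho^2+a^2)-\sum_j\log\cosh(bX_j)\geq d\,[\ell(b)-(\beta+1)\epsilon].
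\]
By Markov's inequality, the cells of all such points have total mass at most
\[
\mu(\Omega^c)+n\exp\{-d\,[\ell(b)+c_b\delta^2-(\beta+1)\epsilon]\}.
\]
For small $\epsilon$ this decays faster than any power of $d$. The first claim now follows from \eqref{count} and \eqref{twosided}. Comparison with \eqref{lcbound} gives $R_n\to a$. The strict inequality follows from Theorem~\ref{T:lc}(ii), since $W_2(X,G)/\sqrt d=W_2(W,\mathcal N(0,1))>0$.
\end{proof}

\section{Conclusions}\label{S:concl}

The sphere and the three regimes found in \cite{PZ1} for random quantisers are properties of optimal quantisers. Concentration of measure produces the sphere and makes its radius independent of $s$. Symmetry is needed only for the value $(1-n^{-2/d})^{1/2}$, and among log-concave measures asymptotic spherical symmetry is also necessary for that value in the exponential regime.

Three questions are not settled here. The factor $\Gamma^C$ in Theorem~\ref{T:shell} costs a power of $\log d$ in the width of the shell, and we do not know whether it can be removed. The theorem bounds the number of exceptional points but does not locate them. Finally, we have not determined the largest $b_0$ in Proposition~\ref{P:cube}.

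\end{document}
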